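# The Optimal Noise Covariance for Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models can be built on white noise, on noise matched to the data spectrum, or on noise whose covariance changes during generation. We determine how this choice affects the worst-case cost of sampling. For data with a given spectrum, the number of denoiser calls needed to reach a given Wasserstein error is, up to subpolynomial factors, the square root of an explicit effective dimension. The upper bound does not involve the ambient dimension, and the lower bound holds for every adaptive sampler. White noise is optimal in this sense, even against samplers that choose a new covariance matrix at each call. The cost stays bounded as the resolution grows exactly when the data spectrum has finite Cameron–Martin energy.

## 1. Introduction

Images and physical fields have many coordinates, but most of their variance lies in a few low frequencies. Many diffusion models shape their noise to reflect this. Function-space models use trace-class covariances (Kerrigan et al., 2023; Pidstrigach et al., 2024). Other models equalise the signal-to-noise ratio across frequencies (Falck et al., 2025), or give each coordinate its own schedule (Hoogeboom & Salimans, 2023; Sahoo et al., 2024).

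Existing theory does not say which of these choices makes sampling cheapest. Its sharpest general results concern white noise. Upper bounds that adapt to intrinsic dimension are linear in that dimension (Potaptchik et al., 2025; Huang et al., 2026), while the square-root lower bound of Xun & Price (2026) is stated in the ambient dimension. To our knowledge, neither the optimal cost for a decaying spectrum nor the best noise covariance has been identified.

We answer both questions for worst-case data and denoisers with inverse-polynomial error. For example, if the $i$-th mode has variance of order $i^{-\alpha}$, then Wasserstein error $\varepsilon$ costs about $\varepsilon^{-1/(\alpha-1)}$ calls at all sufficiently fine resolutions. No choice of noise improves this exponent.

**Contributions.** (i) We construct a sampler whose cost is nearly the square root of an effective dimension, without smoothness or independence assumptions on the data. (ii) We prove a matching lower bound for every data spectrum and every noise spectrum. (iii) We show that adaptive, matrix-valued noise schedules give no polynomial advantage over white noise. (iv) We characterise the noise spectra for which the cost is independent of resolution.

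## 2. Preliminaries

### 2.1 Denoisers with Coloured Noise

We work in $\mathbb R^d$ with Euclidean norm $|\cdot|$. The coordinates may be read as the first $d$ coefficients of a function in an orthonormal basis. No constant in this paper depends on $d$.

**Oracles.** Let $X\sim\mu$ and let $Z$ be an independent standard Gaussian. For a positive-definite matrix $\Gamma$, put $Y=X+\Gamma^{1/2}Z$. A measurable function $\hat x(\Gamma,y)$ is a *$\delta$-accurate oracle* if, for every admissible $\Gamma$,
$$\mathbb E\,\big|\Gamma^{-1/2}\big(\hat x(\Gamma,Y)-\mathbb E[X\mid Y]\big)\big|^2\le\delta^2 .$$
The norm is the Cameron–Martin norm of the noise, so the left side is the usual excess noise-prediction loss.

**Admissible noise.** In the *fixed* model, we are given $C=\operatorname{diag}(c_1,\dots,c_d)$ with $c_i>0$, and the admissible matrices are $\sigma^2C$ for $\sigma>0$. White noise is $C=I$. In the *free* model, every positive-definite $\Gamma$ is admissible. This includes per-frequency schedules and invertible blurring.

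### 2.2 Data with a Prescribed Spectrum

Given $\lambda_1,\dots,\lambda_d>0$, let $\mathcal P(\lambda)$ be the set of laws satisfying
$$\mathbb E\exp\big(X_i^2/(8\lambda_i)\big)\le2\qquad\text{for all }i.$$
The dependence between coordinates is arbitrary. The class contains $\mathrm N(0,\operatorname{diag}\lambda)$ and every law on the box $\{|x_i|\le\sqrt{\lambda_i}\}$.

At noise level $\sigma$, mode $i$ has signal-to-noise ratio $a_i=\lambda_i/(\sigma^2c_i)$. Define
$$D(\sigma)=\sum_i\min(1,a_i),\qquad \mathcal E(\sigma)^2=\sum_i\min(\lambda_i,\sigma^2c_i),\qquad M(\sigma)=2+\sum_i a_i+\frac{\sum_i\lambda_i}{\mathcal E(\sigma)^2}.$$
We call $D$ the *effective dimension*. The quantity $\mathcal E$ is the error made by keeping the noisy modes with $a_i>1$ and discarding the rest. The parameter $M$ enters only through subpolynomial factors and the required oracle accuracy.

### 2.3 Challenges in Reaching the Square Root

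**Abrupt transitions.** The posterior of $X$ can collapse onto one mode during a very short interval, whose location depends on the trajectory. A high-order solver needs derivative bounds that adapt to such events.

**Unresolved modes.** The denoiser can depend on all $d$ coordinates. Estimates that pay for the norm of the noise therefore cost a power of $d$.

**Errors off the trajectory.** The oracle is accurate only on average. A deterministic solver may query it exactly where it is wrong.

## 3. Sampling in the Effective Dimension

**Definition 1.** A *sampler* is a randomised algorithm that knows $\lambda$ and the admissible matrices, queries the oracle adaptively, and outputs a point. Let $N_C(\varepsilon,\delta)$ be the infimum of those $N$ for which some sampler in the fixed model has the following property. For every $\mu\in\mathcal P(\lambda)$ and every $\delta$-accurate oracle,

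1. it makes at most $N$ queries in expectation; and
2. its output law $\hat\mu$ satisfies $\mathcal W_2(\hat\mu,\mu)\le\varepsilon$.

Define $N_{\rm free}(\varepsilon,\delta)$ in the same way for the free model.

**Theorem 2.** *For every $\eta>0$ there is a constant $K=K(\eta)$ such that, for all $d,\lambda,C,\sigma$ and all $\delta\le M(\sigma)^{-K}$,*
$$N_C\big(5\mathcal E(\sigma),\delta\big)\le K\,M(\sigma)^{\eta}\sqrt{1+D(\sigma)} .$$

*Proof.* The sampler is described in Appendix A and analysed in Appendix B. ∎

**Remark 2.1.** The sampler follows the probability flow with a multistep method. Two facts make long steps possible. First, posterior weights along the flow cannot *grow* much faster than at rate $\sqrt D+\|A\|_{\rm HS}$, where $A$ is the posterior covariance in Cameron–Martin coordinates (Lemma 8). Second, this one-sided bound controls time derivatives of every order, even though weights may decay much faster (Lemma 9).

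## 4. Lower Bounds and the Choice of Noise

In this section $b_0>0$ and $B_0<\infty$ are absolute constants, $0<\delta\le1/2$, and $L=\log((2+D(\sigma))/\delta)$.

### 4.1 A Fixed Covariance

The effective dimension cannot be replaced by a smaller quantity for any pair of spectra.

**Theorem 3.** *Suppose $D(\sigma)\ge B_0L$. Then $N_C(\varepsilon,\delta)\ge b_0\sqrt{D(\sigma)/L}$, provided that at least one of the following holds:*

1. *$\varepsilon\le b_0\,\mathcal E(\sigma)/\sqrt L$; or*
2. *$a_1\le\delta^2/4$ and $\varepsilon\le\sqrt{\lambda_1}/10$.*

*Proof.* See Appendix C.2. ∎

**Remark 3.1.** The hard instances split the modes into a *lock* and a *payload*. The lock may contribute almost nothing to the Wasserstein distance. Nevertheless, the oracle can conceal the law of the payload until the sampler produces a typical noisy sample of the lock. This is why resolving irrelevant modes is costly.

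### 4.2 Arbitrary Noise Schedules

**Theorem 4.** *Compute $D(\sigma)$ and $\mathcal E(\sigma)$ for white noise, and suppose $D(\sigma)\ge B_0L$. Then*
$$N_{\rm free}\big(\mathcal E(\sigma)/5,\delta\big)\ge b_0\sqrt{D(\sigma)/L}.$$

*Proof.* See Appendix C.3. ∎

Put $\varepsilon=\mathcal E(\sigma)/5$. When Theorems 2 and 4 both apply, they give
$$N_I(25\varepsilon,\delta)\le K'(\eta)\,M^\eta\sqrt L\;N_{\rm free}(\varepsilon,\delta).$$
For white noise, $M=2+(1+D)\sum_i\lambda_i/\mathcal E^2$. The possible gain from shaping the noise is therefore subpolynomial in the effective dimension and the inverse relative error.

### 4.3 Independence of Resolution

Let $\lambda$ and $c$ be infinite positive sequences with $\sum_i\lambda_i<\infty$. Write $N^{(d)}_C$ for the complexity on the first $d$ coordinates.

**Corollary 5.**

1. *If $\sum_i\lambda_i/c_i<\infty$, then for every $\varepsilon>0$ there is $\delta>0$ with $\sup_dN^{(d)}_C(\varepsilon,\delta)<\infty$.*
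2. *If $\sum_i\lambda_i/c_i=\infty$, then $N^{(d)}_C(\varepsilon,\delta)\to\infty$ for every $\delta>0$ and every $\varepsilon\le\sqrt{\lambda_1}/10$.*

*A trace-class noise spectrum of the first kind exists if and only if $\sum_i\sqrt{\lambda_i}<\infty$.*

*Proof.* In the first case, $\mathcal E(\sigma)\to0$ uniformly in $d$ as $\sigma\to0$, and $M(\sigma)$ is bounded in $d$ for fixed $\sigma$. Apply Theorem 2.

In the second case we may assume $\delta\le1/2$. Fix $\sigma$ with $a_1\le\delta^2/4$. Then $D(\sigma)\to\infty$ with $d$, and Theorem 3(2) applies.

For the last claim, $(\sum\sqrt{\lambda_i})^2\le(\sum c_i)(\sum\lambda_i/c_i)$ gives necessity, and $c_i=\sqrt{\lambda_i}$ gives sufficiency. ∎

## 5. Related Work

**Shaped noise.** Pidstrigach et al. (2024) prove dimension-independent error bounds for function-space diffusions under regularity assumptions, and derive guidelines for the noise covariance. Hoogeboom & Salimans (2023), Sahoo et al. (2024) and Falck et al. (2025) demonstrate empirical benefits of anisotropic noise. These works do not prove lower bounds over samplers. Perbost et al. (2026) analyse the role of the data spectrum sharply for Gaussian targets.

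**Upper bounds.** Benton et al. (2024) obtain nearly linear dependence on $d$. Potaptchik et al. (2025) and Huang et al. (2026) replace $d$ by an intrinsic dimension, and Wainwright (2026) recovers such bounds from the growth of the denoising error. Gatmiry et al. (2026) and Chen et al. (2026) give high-accuracy samplers, the former through polynomial approximation in time.

Closest to our sampler is *Score Accuracy and the Query Complexity of Diffusion Sampling* (2026). It takes path-dependent steps on the scale $d^{-1/2}$, shortens them when the posterior covariance is large, and counts them by integrating that covariance. We use the same step-size principle and claim no novelty for a square-root rate in the ambient dimension. Theorem 2 removes the ambient dimension altogether.

**Lower bounds.** Xun & Price (2026) prove a $\widetilde\Omega(\sqrt d)$ bound for white noise, including a Wasserstein version. We use their idea of a random codebook that is visible only in a narrow window of noise levels. The extension to matrix-valued queries and the lock-and-payload construction are what allow us to compare covariances.

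**Tools.** In Cameron–Martin coordinates, the derivative of the denoiser is the posterior covariance, and bounded data give a dimension-free Lipschitz bound (Pidstrigach et al., 2024; Yu et al., 2026). We also use Gaussian change of variables (Ramer, 1974), composition estimates (Moser, 1966), randomised trace estimation (Hutchinson, 1989) and soft covering (Cuff, 2013). Multistep diffusion solvers appear in Zhang & Chen (2023), and stochastic correction of the probability flow is analysed by Chen et al. (2023).

## 6. Power-Law Spectra

**Corollary 6.** *Let $\lambda_i=i^{-\alpha}$ with $\alpha>1$, and let $c_i=i^{-\beta}$. For every $\eta>0$ and every sufficiently large fixed $K$, the following hold with an error of at most $\eta$ in the exponent.*

| Noise spectrum | Quantity | Growth |
|---|---|---|
| $\beta\le1$ and $\beta<\alpha-1$ | $\sup_dN_C^{(d)}(\varepsilon,\varepsilon^K)$ as $\varepsilon\to0$ | $\varepsilon^{-1/(\alpha-1)}$ |
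| $1<\beta<\alpha-1$ | $\sup_dN_C^{(d)}(\varepsilon,\varepsilon^K)$ as $\varepsilon\to0$ | $\varepsilon^{-1/(\alpha-\beta)}$ |
| $\alpha-1<\beta\le\alpha$ | $N_C^{(d)}(1/\log d,d^{-K})$ as $d\to\infty$ | $d^{(1-\alpha+\beta)/2}$ |
| free | $\sup_dN_{\rm free}^{(d)}(\varepsilon,\varepsilon^K)$ as $\varepsilon\to0$ | $\varepsilon^{-1/(\alpha-1)}$ |

*Proof.* Suppose $\beta<\alpha-1$ and set $\sigma^2=n^{-(\alpha-\beta)}$. For $d\ge2n$ we have $D\asymp n$ and $\mathcal E^2\asymp n^{-(\alpha-\max(\beta,1))}$, with an extra logarithm when $\beta=1$. For smaller $d$ these remain upper bounds. Also $M\le n^{O(1)}$ for all $d$. Theorems 2, 3(1) and 4 give the first, second and fourth rows.

In the third row, $\sigma=1$ gives $\mathcal E\ge1$ and $D\asymp d^{1-\alpha+\beta}$, so Theorem 3(1) gives the lower bound. For small $s>0$ we have $\mathcal E(\sigma)^2\le\sigma^{2s}\sum_i\lambda_i^{1-s}c_i^s=O(\sigma^{2s})$. Taking $\sigma$ to be a negative power of $\log d$ in Theorem 2 gives the upper bound. ∎

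In particular, noise matched to the data ($\beta=\alpha$) costs about $\sqrt d$ queries, however large $\alpha$ is.

## 7. Conclusion

The worst-case cost of diffusion sampling is governed by the square root of the effective dimension, and white noise attains the optimal exponent. The bounds leave a subpolynomial gap, and the accuracy exponent $K(\eta)$ grows as $\eta\to0$. They count denoiser calls over a class specified by its coordinate scales. Shaped noise may still help with training, or with sampling from narrower classes.

## References

- Benton, J., De Bortoli, V., Doucet, A., Deligiannidis, G. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- Chen, F., Chewi, S., Daskalakis, C., Rakhlin, A. High-accuracy sampling for diffusion models and log-concave distributions. Preprint, 2026.
- Chen, S., Chewi, S., Lee, H., Li, Y., Lu, J., Salim, A. The probability flow ODE is provably fast. NeurIPS, 2023.
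- Cuff, P. Distributed channel synthesis. IEEE Trans. Inf. Theory, 2013.
- Falck, F., et al. A Fourier space perspective on diffusion models. Preprint, 2025.
- Gatmiry, K., Chen, S., Salim, A. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.
- Hoogeboom, E., Salimans, T. Blurring diffusion models. ICLR, 2023.
- Huang, Z., Wei, Y., Chen, Y. Denoising diffusion probabilistic models are optimally adaptive to unknown low dimensionality. 2026.
- Hutchinson, M. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. Commun. Stat. Simul. Comput., 1989.
- Kerrigan, G., Ley, J., Smyth, P. Diffusion generative models in infinite dimensions. AISTATS, 2023.
- Moser, J. A rapidly convergent iteration method and non-linear partial differential equations I. Ann. Scuola Norm. Sup. Pisa, 1966.
- Payaró, M., Palomar, D. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Trans. Inf. Theory, 2009.
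- Perbost, A., Bach, F., Marion, P. Diffusion removes Langevin's conditioning dependence: a sharp Gaussian analysis. arXiv:2610.12052, 2026.
- Pidstrigach, J., Marzouk, Y., Reich, S., Wang, S. Infinite-dimensional diffusion models. JMLR, 2024.
- Potaptchik, P., Azangulov, I., Deligiannidis, G. Linear convergence of diffusion models under the manifold hypothesis. COLT, 2025.
- Ramer, R. On nonlinear transformations of Gaussian measures. J. Funct. Anal., 1974.
- Sahoo, S., Gokaslan, A., De Sa, C., Kuleshov, V. Diffusion models with learned adaptive noise. NeurIPS, 2024.
- *Score Accuracy and the Query Complexity of Diffusion Sampling.* arXiv:2612.27482, 2026.
- Wainwright, M. Denoising growth complexity: data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.
- Xun, Z., Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- Yu, J., OuYang, R., Horwood, J., Hernández-Lobato, J. M. Stochastic interpolants in Hilbert spaces. arXiv:2602.01988, 2026.
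- Zhang, Q., Chen, Y. Fast sampling of diffusion models with exponential integrator. ICLR, 2023.

---

# Appendix

**Outline of Appendix**

- Appendix A describes the sampler.
- Appendix B proves Theorem 2.
- Appendix C proves Theorems 3 and 4.

## A. The Sampler

Fix $\eta\in(0,1/2]$. We prove a query bound of $M^{4\eta}\sqrt{1+D}$, which suffices after renaming $\eta$. The proof works for any number $M\ge M(\sigma)$, so we may assume that $M$ is large in terms of $\eta$. In Appendices A and B, the notations $\lesssim$ and $O(\cdot)$ hide constants depending only on $\eta$. A quantity is *negligible* if it is eventually smaller than every fixed negative power of $M$.

**Coordinates.** Let $W=\sigma^{-1}C^{-1/2}X$. For $\tau\le1$, put
$$U_\tau=e^\tau W+Z\sim p_\tau,\qquad g_\tau(u)=\mathbb E[e^\tau W\mid U_\tau=u].$$
A query at noise level $\sigma e^{-\tau}$ evaluates a function $\hat g_\tau$ with $\|\hat g_\tau-g_\tau\|_{L^2(p_\tau)}\le\delta$.

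**Parameters.** Let $B\ge100$ be the absolute constant of Lemma 9. Set
$$\Lambda=\log M,\quad q=\lceil M^\eta\rceil,\quad J=\lceil3/\eta\rceil,\quad T=\lceil40\Lambda\rceil,$$
$$\theta_j=M^{-2B(j+1)},\quad\theta=\theta_J,\quad k=\lceil4B(J+1)/\eta\rceil .$$
Then $M^3\le q^J\le M^4$ and $q^{-k}\le\theta^2$. We assume $\delta\le\theta^2/4$.

**Blocks and kicks.** Draw $o$ uniformly from $[0,1]$. For $j=0,\dots,J$, divide $[o-T,o]$ into *level-$j$ blocks* of length $q^{-j}$. There are at most $M^5$ blocks in total.

A *kick of angle $\vartheta$* is the map $\mathsf K_\vartheta u=u\cos\vartheta+\gamma\sin\vartheta$, with $\gamma$ a fresh standard Gaussian. At each time that is the right endpoint of a block, schedule one kick of angle $\theta_j$, where $j$ is the smallest level of a block ending there.

**Probes.** To *probe* $(\tau,v)$, draw a fresh $\gamma$ and query $\hat g_\tau$ at $v_\pm=v\cos\theta\pm\gamma\sin\theta$. The *mean* of the probe is $(\hat g_\tau(v_+)+\hat g_\tau(v_-))/2$. Its *slope* is $(\hat g_\tau(v_+)-\hat g_\tau(v_-))/(2\sin\theta)$.

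**Advancing a state $u$ through a level-$j$ block $[s,s+h]$.**

1. Probe $(s,u)$ independently $\lceil\Lambda^2\rceil$ times. Let $\hat\kappa$ be $\sqrt{1+D}$ plus twice the largest norm of a slope.
2. If $j<J$ and $h\hat\kappa>1/q$, advance recursively through the $q$ sub-blocks and return the result. Otherwise, *accept* the block and continue.
3. Put $x_i=1+(e^h-1)(1+1/q)^{i-n}$ for $1\le i\le n$. Here $n\lesssim q\Lambda$ is the least integer $n\ge k$ for which $x_k-1\le\theta^2$.
4. Set $\hat u_1=\dots=\hat u_k=u$. Let $\hat m_i$ be the mean of a probe at $(s+\log x_i,\hat u_i)$, divided by $x_i$. For $k\le i<n$, put
$$\hat u_{i+1}=\hat u_i+\int_{x_i}^{x_{i+1}}P_i(x)\,dx,$$
where $P_i$ is the polynomial of degree less than $k$ through the points $(x_l,\hat m_l)$ with $i-k<l\le i$.
5. Apply to $\hat u_n$ all kicks scheduled in $(s,s+h]$, and return the result.

**Output.** Start from a standard Gaussian and advance through the $T$ level-$0$ blocks, reaching $u$. Let $P$ be the projection onto the coordinates with $a_i>1$. Output the projection of $\sigma e^{-o}C^{1/2}Pu$ onto the centred ball of radius $R_0=M(\sum_i\lambda_i)^{1/2}$.

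## B. Proof of Theorem 2

### B.1 Reduction to Bounded Data

Jensen's inequality gives $\mathbb E\exp(|W|^2/(8M))\le2$. The event $F=\{|W|>M/3\}$ therefore has probability at most $2e^{-M/72}$.

Condition $W$ on $F^c$. Let $g$ now denote the new denoiser, and $g^\circ$ the old one. Under the old law,
$$g^\circ-g=\mathbb E[(e^\tau W-g)\mathbf 1_F\mid U_\tau],$$
which is negligible in $L^2$. The new density of $U_\tau$ is at most twice the old one. Hence $\hat g$ has error at most $\theta^2$ for the new law. We use this law until the last step of the proof.

Write $w=e^\tau W$, so that $|w|\le M$. Let $\pi_{\tau,u}$ be the posterior of $w$ given $U_\tau=u$, and let $A_\tau(u)$ be its covariance. Define
$$\kappa_\tau(u)=\sqrt{1+D}+\|A_\tau(u)\|_{\rm HS}\le2M^2 .$$

**Lemma 7.** *For $s\le\tau\le1$ the following hold.*

1. *$\nabla g_\tau=A_\tau$, and the flow $\dot u=g_\tau(u)$ carries $p_s$ to $p_\tau$.*
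2. *If $|v|\le1/(4M)$, then $\pi_{\tau,u+v}\le2\pi_{\tau,u}$ and $A_\tau(u+v)\preceq2A_\tau(u)$.*
3. *For $\vartheta\le1$, a kick changes $p_\tau$ by at most $M\vartheta^2$ in total variation. The laws of $\mathsf K_\vartheta u$ and $\mathsf K_\vartheta u'$ are within total variation $|u-u'|/\vartheta$.*
4. *For $p\ge1$, $\big\||w-g_\tau(U_\tau)|^2\big\|_{L^p}\lesssim pD$.*
5. *$\int_{-T}^1\mathbb E\,\kappa_\tau(U_\tau)\,d\tau\lesssim\Lambda\sqrt{1+D}$.*

*Proof.* The posterior is the prior tilted by $\exp(\langle u,w\rangle-|w|^2/2)$. This gives $\nabla g=A$ and part 2. Since $\dot U_\tau=w$, the laws $p_\tau$ solve the continuity equation for the bounded Lipschitz field $g$. This completes part 1.

A kick sends the law of $w+Z$ to that of $w\cos\vartheta+Z$. Both claims in part 3 thus follow from the total variation bound for shifted Gaussians.

For part 4, the vector $w-g$ is $w-PU_\tau$ minus its conditional mean. Moreover,
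$$|w-PU_\tau|^2=\sum_{a_i>1}Z_i^2+\sum_{a_i\le1}w_i^2,$$
and the $i$-th term has $L^p$ norm $O(p\min(1,a_i))$.

For part 5, we use the standard identity (see Payaró & Palomar, 2009)
$$\tfrac{d}{dt}\,\mathbb E\operatorname{tr}\operatorname{Cov}(W\mid\sqrt tW+Z)=-\mathbb E\|\operatorname{Cov}(W\mid\sqrt tW+Z)\|_{\rm HS}^2 .$$
For $f(\tau)=\mathbb E\operatorname{tr}A_\tau$ it reads $f'=2f-2\,\mathbb E\|A_\tau\|_{\rm HS}^2$. Part 4 gives $0\le f\lesssim D$, so $\int_{-T}^1\mathbb E\|A_\tau\|_{\rm HS}^2\,d\tau\lesssim\Lambda D$. Now apply Cauchy–Schwarz. ∎

### B.2 Posterior Weights Grow Slowly

Along the flow, the logarithm of the posterior weight of a fixed $W$ has derivative
$$\psi_\tau=\langle w-g_\tau(u),\,u-w\rangle+\operatorname{tr}A_\tau(u).$$
Indeed, the exponent $\langle u,w\rangle-|w|^2/2$ has derivative $\langle u-w+g,w\rangle$, and $\psi$ is this quantity minus its posterior mean.

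**Lemma 8.** *Under the joint law of $(w,U_\tau)$, the quantity $\mathbb E(\psi_\tau-\Lambda^2\kappa_\tau)_+$ is negligible, uniformly in $\tau\le1$.*

*Proof.* Fix $w$ and $b>0$, and put $\xi=w-g(w+z)$. The map $z\mapsto z-b\xi$ has symmetric Jacobian $I+bA\succeq I$, so it is injective. Change of variables in the Gaussian integral gives
$$\mathbb E\big[e^{b\langle Z,\xi\rangle-b^2|\xi|^2/2}\det(I+bA)\big]\le1 .$$
Since $A\succeq0$, we have $\log\det(I+bA)\ge b\operatorname{tr}A-b^2\|A\|_{\rm HS}^2/2$. With $S^2=1+|\xi|^2+\|A\|_{\rm HS}^2$, it follows that
$$\mathbb E\exp(b\psi-b^2S^2/2)\le1 .$$

Put $y=\Lambda^{5/4}$, and apply Markov's inequality for the $O(\Lambda)$ dyadic values $b\in[M^{-3}/2,1]$. Since $1\le S\le M^3$, one of them lies in $[1/(2S),1/S]$. Hence $\psi\le(2y+1)S$ outside an event of probability $O(\Lambda e^{-y})$.

Lemma 7(4) with $p=y$ gives $|\xi|^2\lesssim yD$ outside an event of probability $e^{-y}$. So, except with negligible probability, $\psi\lesssim\Lambda^{15/8}\kappa$, and thus $\psi\le\Lambda^2\kappa$. Finally, $\|\psi\|_{L^2}\le\|\langle Z+g,w\rangle\|_{L^2}\le2M^2$, and Cauchy–Schwarz finishes the proof. ∎

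### B.3 Regularity of Trajectories

We use the following form of Moser's estimate. Let $I$ be an interval of length between a fixed positive constant and $1$. Let $f$ be smooth with $|f|\le H_0$ on $I$, where $H_0\ge1$. If the first $j$ derivatives of $F$ are $O(1)$ on the range of $f$, then
$$\|\partial^jF(f)\|_{L^2(I)}\lesssim H_0^{\,j}\big(1+\|\partial^jf\|_{L^2(I)}\big).\tag{1}$$
The constant depends on $j$ and the lower bound on the length. The estimate follows from the chain rule, Hölder's inequality, and the Gagliardo–Nirenberg inequality
$$\|\partial^if\|_{L^{2j/i}}\lesssim H_0^{1-i/j}\big(H_0+\|\partial^jf\|_{L^2}\big)^{i/j},\qquad1\le i\le j.$$

**Lemma 9.** *There is an absolute constant $B\ge100$ such that the following holds for every fixed $k\ge20$ and all sufficiently large $M$. Let $[s,s+h]$ be a block, let $u\sim p_s$, and let $u_\tau$ be the flow started at $u$. Put $\kappa_0=\kappa_s(u)$, $x=e^{\tau-s}$ and $m(x)=g_\tau(u_\tau)/x$. Outside an event of probability $M^{-30}$, the condition $h\kappa_0\le2/q$ implies that, throughout the block,*
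$$\kappa_\tau(u_\tau)\le10\kappa_0\qquad\text{and}\qquad(x-1)^k\,|m^{(k)}(x)|\le M^B .$$

*Proof.* In this proof, constants may also depend on $k$. We write $w=e^sW$ and index the trajectory by $x$. The posterior $\pi_x$ of $w$ is its prior tilted by $e^{E_x(w)}$, and
$$E_x(w)=\langle xu_x,w\rangle-\tfrac12x^2|w|^2,\qquad \frac{du_x}{dx}=m(x)=\int w\,d\pi_x .$$
Let $r_x=d\pi_x/d\pi_1$ and $\varphi=\log r$. Let $\zeta$ be a small negative power of $M$, whose exponent is chosen in Step 4 and depends only on $k$.

**Step 1: Two good events.** Define
$$H(w)=\int_s^{s+h}(\psi_\tau-\Lambda^2\kappa_\tau)_+\,r\,d\tau,\qquad Y(w)=M^2+|\langle u_1,w\rangle| .$$
With $p=2k+2$, we claim that outside an event of probability $M^{-30}$,
$$\int H\,d\pi_1\le\zeta^2,\qquad\sup_x\|Y\|_{L^p(\pi_x)}\le M^3.\tag{2}$$
The first bound follows from Lemma 8, because $u_\tau\sim p_\tau$.

For the second, draw $w$ from $\pi_x$. Then $z=u_x-xw$ is a standard Gaussian independent of $w$, and $Y\le3M^2+|\langle z,w\rangle|$. Also $|dE_x/dx|\lesssim Y$, so
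$$\Big|\frac d{dx}\int Y^pd\pi_x\Big|\lesssim\int Y^{p+1}d\pi_x .$$
Integrating in $x$ gives $\mathbb E\sup_x\int Y^pd\pi_x\lesssim M^{2p+2}$, and Markov's inequality proves the claim. The rest of the argument is deterministic.

**Step 2: Weights are almost decreasing.** We have $dr/d\tau=\psi r$. As long as $\kappa_\tau\le10\kappa_0$, the integral of $\Lambda^2\kappa_\tau$ is at most $20\Lambda^2/q\le\log2$. Grönwall's inequality then gives
$$r_{x'}\le2(r_x+H)\qquad\text{for }x\le x'.\tag{3}$$
Taking $x=1$ bounds the covariance of $\pi_{x'}$, in the positive-semidefinite order, by $2A_s$ plus a matrix of trace at most $8M^2\zeta^2$. Hence $\|A_\tau\|_{\rm HS}\le4\|A_s\|_{\rm HS}+1$, and so $\kappa_\tau\le5\kappa_0$. By continuity, (3) and the first conclusion hold on the whole block.

Let $G=\{H\le\zeta\}$. By (2) and (3):

- $\pi_x(G^c)\le4\zeta$ for all $x$;
- $r_x\le3$ on $G$;
- if $w\in G$ and $r_{x'}(w)\ge4\zeta$, then $|\varphi_x(w)|\lesssim\Lambda$ for all $x\le x'$.

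Let $G_0=G\cap\{r_{e^h}\ge1/2\}$. From $1\le3\pi_1(G_0)+1/2+4\zeta$ we get $\pi_1(G_0)\ge1/8$. By (3), $1/5\le r_x\le3$ on $G_0$ for all $x$. Define
$$\chi=\varphi-\mathbb E_{\pi_1}[\varphi\mid G_0],\qquad\bar w=\mathbb E_{\pi_1}[w\mid G_0],\qquad\mathcal Z=\int e^\chi d\pi_1 .$$
Then $\varphi=\chi-\log\mathcal Z$ and $|\log\mathcal Z|\le2$. Since $\pi_1(G_0)\ge1/8$, every vector $v$ satisfies
$$\int\langle v,w-\bar w\rangle^2d\pi_1\le9\kappa_0|v|^2.\tag{4}$$

**Step 3: Crude derivative bounds.** Fix $\ell\in(0,e^h-1]$, and note that $\kappa_0\ell\le1$. Write $x=1+\ell y$ for $y\in[0,1]$, and let $\partial=d/dy$.

We have $|\partial E|\lesssim Y$. For $j\ge2$ we have $|\partial^jE|\lesssim M(M+\max_{i<j}|\partial^im|)$. The $j$-th derivatives of $m$ and of the log-normaliser of $\pi_x$ are sums of products of posterior averages. Each average involves at most one factor $w$ and at most $j$ factors $\partial^iE$ with $1\le i\le j$. Induction using (2) gives, for $1\le j\le k+1$ and $f\in\{\chi,\varphi\}$,
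$$|\partial^jm|\le M^{C_j},\qquad|\partial^je^f|\le M^{C_j}Y^jr.\tag{5}$$
Here $C_j$ depends only on $j$. We will use these bounds only for $j\le2$ and on sets of very small weight.

**Step 4: A composition estimate.** Let $I_l=[l/(4k+8),1]$ for $0\le l\le2k+2$. We claim that for $f\in\{\chi,\varphi\}$ and $1\le j\le k+1$,
$$\|\mathbf 1_G\,\partial^je^f\|_{L^2(I_{l+1}\times\pi_1)}\lesssim\Lambda^j\big(1+\|\partial^jf\|_{L^2(I_l\times\pi_1)}\big),\qquad\int_{G^c}|\partial^je^f|\,d\pi_1\le\frac1M.\tag{6}$$
By (2), (5) and Cauchy–Schwarz, the second integral is at most $M^{C_j+3j}\sqrt{4\zeta}$. Choose $\zeta$ so that this is at most $1/M$ for all $j\le k+1$.

For $w\in G$, let $y(w)$ be the last $y\in[0,1]$ at which $r\ge4\zeta$. After that time, $r^2\le4\zeta r$. So by (2) and (5), the region $y>y(w)$ contributes at most $1$ to the first norm in (6).

The region $y\le y(w)$ meets $I_{l+1}$ only if $y(w)\in I_{l+1}$. In that case, the interval $I_l\cap[0,y(w)]$ has length at least $1/(4k+8)$. On it, Step 2 gives $|f|\lesssim\Lambda$ and $f\le4$. Apply (1) with $F=\exp$ on this interval, then square and integrate over $w$. This proves (6).

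**Step 5: Induction on the order.** Let $n_j=\|\partial^jm\|_{L^2(I_{2j})}$. For $j\ge3$, the quadratic term of $E_x$ disappears on differentiation, so
$$\partial^j\chi=\langle\partial^j(xu_x),w-\bar w\rangle,\qquad\partial^j(xu_x)=x\ell\,\partial^{j-1}m+j\ell^2\,\partial^{j-2}m .$$
By (4),
$$X_j:=\|\partial^j\chi\|_{L^2(I_{2j-2}\times\pi_1)}\lesssim\sqrt{\kappa_0}\,\ell\,(n_{j-1}+n_{j-2}).$$

Estimate (6) with $f=\chi$ gives $\|\partial^j\mathcal Z\|_{L^2(I_{2j-1})}\lesssim\Lambda^j(1+X_j)$. By (1) with $F=\log$, the same bound holds for $\partial^j\log\mathcal Z$. It therefore holds for $\partial^j\varphi$ in $L^2(I_{2j-1}\times\pi_1)$. Applying (6) with $f=\varphi$ now gives
$$\|\mathbf 1_G\,\partial^jr\|_{L^2(I_{2j}\times\pi_1)}\lesssim\Lambda^{2j}(1+X_j).$$
Since $\partial^jm=\int(w-\bar w)\,\partial^jr\,d\pi_1$, estimates (4) and (6) yield
$$n_j\lesssim\Lambda^{2j}\big(\sqrt{\kappa_0}+\kappa_0\ell\,(n_{j-1}+n_{j-2})\big).$$

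Because $\kappa_0\ell\le1$, each order costs only a power of $\Lambda$. By (5), $n_1$ and $n_2$ are bounded by an absolute power of $M$. For large $M$, it follows that $n_k+n_{k+1}\le M^{B-1}$ with $B$ absolute. Finally,
$$\ell^k|m^{(k)}(1+\ell)|=|\partial^km|_{y=1}\lesssim n_k+n_{k+1},$$
which proves the second conclusion. ∎

### B.4 Accuracy of Probes

The random part of a probe hides a small error in its centre. Averaging the two queries then cancels the first-order effect of that randomness.

**Lemma 10.** *Let $U\sim p_\tau$.*

1. *Let $v$ be any random vector with $|v-U|\le M^{B+1}\theta^2$, and probe $(\tau,v)$ with $\gamma$ independent of $(U,v)$. Outside an event of probability $O(M^{-30})$, the mean is within $M^{70}\theta^2$ of $g_\tau(v)$, and the slope is within $M^{70}\theta$ of $A_\tau(v)\gamma$.*
2. *For $\vartheta\le M^{-2}$, we have $\mathbb E\,\mathrm{TV}(\pi_{\tau,U},\pi_{\tau,\mathsf K_\vartheta U})\lesssim M^2\vartheta$.*

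*Proof.* By Lemma 7(3), the laws of $v_\pm$ are within total variation $M^{B+1}\theta+M\theta^2\le M^{-30}$ of $p_\tau$. Both oracle errors are therefore at most $M^{15}\theta^2$, except with probability $O(M^{-30})$.

The posterior at $v_\pm$ is $\pi_{\tau,v}$ tilted by $e^{l_\pm}$, where
$$l_\pm=\pm\sin\theta\,\langle\gamma,w\rangle-(1-\cos\theta)\langle v,w\rangle .$$
Put $V=M^2+|\langle\gamma,w\rangle|+|\langle U-w,w\rangle|$. Then $|l_\pm|\le2\theta V$, and
$$e^{l_\pm}=1\pm\sin\theta\,\langle\gamma,w\rangle+\rho_\pm,\qquad|\rho_\pm|\lesssim\theta^2V^2e^{2\theta V}.$$
When $w$ is drawn from $\pi_{\tau,U}$, both inner products in $V$ are, given $w$, centred Gaussians of variance at most $M^2$. Since $\pi_{\tau,v}\le2\pi_{\tau,U}$, Markov's inequality gives
$$\int|\rho_\pm|\,d\pi_{\tau,v}\le M^{34}\theta^2,\qquad\int|\langle\gamma,w\rangle|\,d\pi_{\tau,v}\le M^{31},$$
except with probability $O(M^{-30})$. On this event,
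$$g(v_\pm)-g(v)=\frac{\pm\sin\theta\,A(v)\gamma+O(M^{35}\theta^2)}{1+O(M^{31}\theta)}=\pm\sin\theta\,A(v)\gamma+O(M^{63}\theta^2).$$
This proves part 1. For part 2, take $v=U$ and angle $\vartheta$. The total variation is at most $\int|e^{l_+}-1|\,d\pi_{\tau,U}$, whose expectation is $O(M^2\vartheta)$. ∎

The Paley–Zygmund inequality gives $\mathbb P(|A\gamma|^2\ge\|A\|_{\rm HS}^2/2)\ge1/12$. By Gaussian concentration, $\mathbb P(|A\gamma|>\Lambda\|A\|_{\rm HS})$ is negligible. Hence, for $u\sim p_s$, the estimate in step 1 of the sampler satisfies
$$\kappa_s(u)/2\le\hat\kappa\le3\Lambda\,\kappa_s(u)\quad\text{except with probability }M^{-28}.\tag{7}$$

### B.5 Completion of the Proof

Fix $o$. The *reference chain* starts from a standard Gaussian, follows the exact flow, and performs each kick at its scheduled time. Its initial law is within total variation $M^{-39}$ of $p_{o-T}$. By Lemma 7, its law at every later time $\tau$ is within $M^{-30}$ of $p_\tau$.

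In Steps 1 and 2, fix a level-$j$ block $[s,s+h]$ and let $u\sim p_s$. If the block is accepted, then $h\kappa_0\le2/q$ unless (7) fails. For $j=J$ this inequality always holds. We may therefore work on the event that the conclusions of Lemma 9 hold.

**Step 1: Numerical error.** Let $e_i=\max_{l\le i}|\hat u_l-u_{x_l}|$, so that $e_k\le M\theta^2$. Consecutive mesh gaps have ratio $1+1/q$. The Lagrange polynomials defining $P_i$ are thus $O(1)$ on $[x_i,x_{i+1}]$. By Lemma 9, extrapolating the exact values of $m$ has error $O(q^{-k}M^B)=O(M^B\theta^2)$.

Suppose $e_i\le M^{B+1}\theta^2$ and the probes so far satisfy the conclusion of Lemma 10(1). Lemmas 7(2) and 9 give $|\hat m_l-m(x_l)|\le M^{70}\theta^2+20\kappa_0e_i$ for $l\le i$. Therefore
$$e_{i+1}\le e_i+O(1)\,(x_{i+1}-x_i)\,(\kappa_0e_i+M^B\theta^2).$$
Since $\kappa_0(e^h-1)\le1$, the discrete Grönwall inequality gives $e_{i+1}\lesssim M^B\theta^2$. This closes the induction.

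To bound the probability of a first failed probe, apply Lemma 10 with $U=u_{x_i}$. Take $v=\hat u_i$ when this is within $M^{B+1}\theta^2$ of $U$, and $v=U$ otherwise. There are at most $M$ probes. Thus, outside a further event of probability $M^{-28}$,
$$|\hat u_n-u_{s+h}|\le M^{B+1}\theta^2.\tag{8}$$

**Step 2: Postponing the interior kicks.** For $j=J$ there are no interior kicks. Otherwise they have angles at most $\theta_{j+1}$. Their composition up to time $\tau$ is a map $v\mapsto\alpha_\tau v+\Xi_\tau$, which is itself a kick of angle at most $\vartheta=2M^2\theta_{j+1}$.

Let $\tilde u_\tau$ be the reference chain started at $u$, without the final kick. Put $u^\circ_\tau=\alpha_\tau u_\tau+\Xi_\tau$. Writing both in integral form gives
$$|\tilde u_\tau-u_\tau^\circ|\le2M\vartheta^2+\int_s^\tau|g_t(\tilde u_t)-g_t(u_t)|\,dt .$$
Let $\Delta_t=\mathrm{TV}(\pi_{t,u_t},\pi_{t,u_t^\circ})$. By Lemma 10(2), $\int\Delta_t\,dt\le M^{32}\vartheta$ except with probability $O(M^{-30})$.

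These two posteriors have means within $2M\Delta_t$ and covariances within $O(M^2\Delta_t)$. As long as $|\tilde u_t-u^\circ_t|\le1/(4M)$, Lemmas 7(2) and 9 give
$$|g_t(\tilde u_t)-g_t(u_t)|\lesssim(\kappa_0+M^2\Delta_t)\,|\tilde u_t-u_t^\circ|+M\Delta_t .$$
Grönwall's inequality yields $|\tilde u_\tau-u^\circ_\tau|\le M^{36}\theta_{j+1}$. This is far below $1/(4M)$, so it holds throughout the block.

Give the sampler the same interior kicks. By (8), its state before the final kick is within $M^{B+1}\theta^2+M^{36}\theta_{j+1}$ of the reference state. The final kick has angle at least $\theta_j$. By Lemma 7(3), the two results can be coupled to agree except with probability $M^{-30}$.

In summary, let $\hat Q$ and $Q$ be the transition kernels of the accepted step and of the reference chain over this block. Then
$$\mathbb E_{u\sim p_s}\big[\mathbf 1_{\rm accept}\,\mathrm{TV}(\hat Q(u,\cdot),Q(u,\cdot))\big]\le M^{-25}.\tag{9}$$

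**Step 3: Global coupling.** Define an *ideal sampler* that makes the same tests but uses $Q$ on accepted blocks. Each test depends only on the current state and fresh randomness. By the Markov property, the ideal sampler can be realised by reading a single reference chain at the times it visits. Its final state is the final state of that chain.

Couple the two samplers until they first disagree. Sum (9) over all blocks, adding $M^{-30}$ per block for the difference between the reference law and $p_s$. The probability of any disagreement is at most $M^{-19}$.

**Step 4: Number of queries.** By (7) and Markov's inequality, the ideal sampler splits a given block with probability at most
$$3q\Lambda h\,\mathbb E\kappa_s(U_s)+M^{-27}.$$
At each level, the sum of $h\,\mathbb E\kappa_s(U_s)$ over blocks, averaged over $o$, is at most $\int_{-T}^1\mathbb E\kappa_\tau(U_\tau)\,d\tau$. Each split creates $q$ visits. By Lemma 7(5), the expected number of visits is $O(q^2\Lambda^2\sqrt{1+D})$.

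Each visit uses $O(q\Lambda)$ queries. The real sampler never uses more than $M^7$ queries, so disagreement adds less than one to its expected count. The total is at most $M^{4\eta}\sqrt{1+D}$.

**Step 5: Wasserstein error.** Return to the original law of $W$. The final state is within total variation $M^{-18}$ of $e^oW+Z$. Replacing one by the other moves the output law by at most $2R_0M^{-9}\le\mathcal E$ in $\mathcal W_2$.

For the exact state, the output before projection is $P(X+\sigma e^{-o}C^{1/2}Z)$. Since $\mathbb EX_i^2\le6\lambda_i$, its $L^2$ distance from $X$ is at most $\sqrt6\,\mathcal E$. Projection adds at most $(\mathbb E|X|^4)^{1/2}/R_0\le\mathcal E$. The total is less than $5\mathcal E$. ∎

## C. Proofs of the Lower Bounds

All implicit constants in this appendix are absolute.

### C.1 Hiding a Random Codebook

**Reduction to groups of coordinates.** Given disjoint nonempty sets $S_j$ of coordinates, let $f_j$ be the vector with entries $\sqrt{\lambda_i}$ on $S_j$ and zero elsewhere. We use data of the form
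$$X=\sum_jG_jf_j=FG .$$
Its law belongs to $\mathcal P(\lambda)$ whenever $\mathbb E\exp(G_j^2/8)\le2$ for all $j$.

For a query with covariance $\Gamma$, write $\Gamma^{-1/2}F=O\,\mathsf T^{1/2}$, where $\mathsf T=F^\top\Gamma^{-1}F$ and $O$ is an isometry. The statistic
$$y=O^\top\Gamma^{-1/2}Y=\mathsf T^{1/2}G+z$$
is sufficient, and $z$ is a standard Gaussian. With $\hat z(y)=\mathbb E[z\mid y]$, we have $\Gamma^{-1/2}\mathbb E[X\mid Y]=O(y-\hat z(y))$. It therefore suffices to answer queries $(\mathsf T,y)$ with an estimate of $\hat z$ that has $L^2$ error at most $\delta$.

The *null answer* is $\hat z_0(y)=(I+\mathsf T)^{-1}y$. It is exact when $G$ is a standard Gaussian.

**The codebook.** Draw $R$ uniformly from $[n/200,n/100]$ and put $m=\lceil e^R\rceil$. Draw $x_1,\dots,x_m$ independently from $\mathrm N(0,I_n)$. Let $G$ be uniform on these points, and let $p_{\mathsf T}$ be the resulting law of $y$.

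Call the codebook *valid* if $m^{-1}\sum_l\exp(x_{l,j}^2/8)\le2$ for all $j$. By Chebyshev's inequality, validity fails with probability $O(ne^{-n/200})$. This is at most $1/100$ for large $n$.

**Lemma 11.** *Let $L_n=\log(n/\delta)$, and suppose $n/L_n$ is sufficiently large. There are sets $\Omega_{\mathsf T}\subseteq\mathbb R^n$, depending on $R$ and the codebook, such that:*

1. *$\int_{\Omega_{\mathsf T}^c}|\hat z-\hat z_0|^2dp_{\mathsf T}\le\delta^2/4$ for all $\mathsf T$;*
2. *$p_{\mathsf T}(\Omega_{\mathsf T}^c)\le\delta^2/(100n)$ whenever $\mathsf T\succeq I$;*
3. *for every fixed $(\mathsf T,y)$, we have $\mathbb P(y\in\Omega_{\mathsf T})\lesssim\sqrt{L_n/n}$.*

*Proof.* Fix $\mathsf T$. Let $\phi$ be the standard Gaussian density and let $p_0$ be the density of $\mathrm N(0,I+\mathsf T)$. Define
$$\iota(x,y)=\log\frac{\phi(y-\mathsf T^{1/2}x)}{p_0(y)},\qquad\mathcal I=\tfrac12\log\det(I+\mathsf T).$$
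For a standard Gaussian input, $2(\iota-\mathcal I)$ is a difference of two $\chi_n^2$ variables.

Put $\epsilon_0=(\delta/n)^{100}$, and let $\Delta$ be a large constant multiple of $\sqrt{nL_n}$. Then $\Delta\le n/200$ and $e^{-\Delta/2}\le\epsilon_0$. The $\chi^2$ tail bound gives
$$\mathbb P(|\iota-\mathcal I|>\Delta/2)\le\epsilon_0.\tag{10}$$
The average of $p_{\mathsf T}$ over codebooks is $p_0$. Applying Jensen's inequality to each of $\hat z$ and $\hat z_0$ gives
$$\mathbb E\int|\hat z-\hat z_0|^4dp_{\mathsf T}\lesssim n^2.\tag{11}$$

**Step 1: Low information.** If $\mathcal I\le R-\Delta$, set $\Omega_{\mathsf T}=\emptyset$. We have
$$(\hat z-\hat z_0)\frac{p_{\mathsf T}}{p_0}=\frac1m\sum_{l=1}^m\big(y-\mathsf T^{1/2}x_l-\hat z_0(y)\big)e^{\iota(x_l,y)} .$$
For fixed $y$, the summands are independent and centred. Split each according to whether $\iota\le\mathcal I+\Delta/2$, and centre both parts. Bound the first part by its variance and the second by its absolute mean. Integrating against $p_0$ and using (10) gives
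$$\mathbb E\int|\hat z-\hat z_0|\,dp_{\mathsf T}\le\sqrt{ne^{\mathcal I+\Delta/2}/m}+2\sqrt{n\epsilon_0}\le3\sqrt{n\epsilon_0}.$$
By Hölder's inequality and (11), the expected squared error is $O(n\epsilon_0^{1/3})$.

**Step 2: High information.** If $\mathcal I\ge R+\Delta$, set
$$\Omega_{\mathsf T}=\{y:\max_l\iota(x_l,y)\ge\mathcal I-\Delta/2\}.$$
This case includes every $\mathsf T\succeq I$. By (10), $\mathbb E\,p_{\mathsf T}(\Omega_{\mathsf T}^c)\le\epsilon_0$. By (11), the expected squared error on $\Omega_{\mathsf T}^c$ is $O(n\sqrt{\epsilon_0})$.

For fixed $y$ we have $\mathbb E\,e^{\iota(x_1,y)}=1$. A union bound gives $\mathbb P(y\in\Omega_{\mathsf T}\mid R)\le me^{-\mathcal I+\Delta/2}\le2\epsilon_0$.

**Step 3: The remaining cases.** If $|\mathcal I-R|<\Delta$, set $\Omega_{\mathsf T}=\mathbb R^n$. This has probability at most $400\Delta/n$.

Finally, whenever the set chosen above violates property 1 or 2, replace it by $\mathbb R^n$. For each fixed $\mathsf T$, Markov's inequality shows that this has probability at most $1/n$. All three properties follow. ∎

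**Consequence for samplers.** Suppose an oracle gives the null answer unless the codebook coordinates of the query lie in $\Omega_{\mathsf T}$. Suppose also that a sampler uses at most $N$ expected queries whenever the codebook is valid, where $N$ is a sufficiently small constant multiple of $\sqrt{n/L_n}$.

Run the sampler a second time, with the same randomness and only null answers. Call its output $X_{\rm null}$. This run is independent of $R$ and the codebook. By property 3, its first $\lfloor100N\rfloor$ queries all miss the sets $\Omega_{\mathsf T}$, except with probability $1/100$. Markov's inequality for the length of the real run then gives
$$\mathbb P(\text{the codebook is valid and the real output equals }X_{\rm null})\ge0.97.\tag{12}$$

### C.2 Proof of Theorem 3

**Step 1: Lock and payload.** Make each coordinate with $a_i\ge1$ a group. Greedily combine the other coordinates into groups whose sums $t_j=\sum_{i\in S_j}a_i$ lie in $[1,2)$, leaving at most one group with $t_j<1$. The number $n'$ of groups with $t_j\ge1$ lies between $(D-1)/2$ and $D$.

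Put $v_j=|f_j|^2/(1+t_j)$. Checking the two types of group gives $\sum_jv_j\ge\mathcal E^2/3$.

The lock consists of the $n=\lfloor n'/2\rfloor$ groups with the smallest $v_j$ among those with $t_j\ge1$. It carries the random codebook. The other groups, at most $2n$ in number, form the payload. They satisfy
$$V:=\sum_{\rm payload}v_j\ge\mathcal E^2/6 .$$

Let $K_0=4L_n$ and $\omega_j^2=K_0(1+t_j)$. Choose one sign $\pm$. Give the payload variables the densities $\phi(x)(1\pm\sin\omega_jx)$, independently of each other and of the lock. Even functions have their Gaussian expectations under these densities. The resulting law $\mu_\pm$ therefore belongs to $\mathcal P(\lambda)$ for every valid codebook.

**Step 2: The oracle.** At noise level $\sigma'$, we have $\mathsf T=(\sigma/\sigma')^2\operatorname{diag}(t_j)$. The observations of the lock and the payload are independent. Return the exact answer if the lock coordinates lie in the set given by Lemma 11, and the null answer otherwise. The lock contributes at most $\delta^2/4$ to the squared error.

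Suppose $\sigma'\ge\sigma$. Payload coordinate $j$ then has signal-to-noise ratio $t\le t_j$. The density of its observation, relative to the null density, is
$$1\pm\exp\Big(-\frac{\omega_j^2}{2(1+t)}\Big)\sin\Big(\frac{\omega_j\sqrt t\,y}{1+t}\Big).$$
Since $\hat z$ is minus the score, differentiating the logarithm gives $|\hat z_j-\hat z_{0,j}|\le2\sqrt{K_0}e^{-K_0/2}$. The payload contributes at most $8nK_0e^{-K_0}\le\delta^2/2$.

Suppose $\sigma'<\sigma$. The null answer has mean squared error at most $4$ per payload coordinate. By Lemma 11(2) and independence, the payload contributes at most $8n\cdot\delta^2/(100n)$.

In both cases the oracle is $\delta$-accurate.

**Step 3: Separating the two laws.** Define
$$\Phi(x)=\frac1V\sum_{\rm payload}v_j\sin\Big(\omega_j\frac{\langle x,f_j\rangle}{|f_j|^2}\Big).$$
Then $|\Phi|\le1$, and orthogonality of the $f_j$ gives $|\nabla\Phi|^2\le K_0/V$. Moreover, $\pm\mathbb E_{\mu_\pm}\Phi\ge0.45$.

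Suppose a sampler has error at most $0.1\sqrt{V/K_0}$ and uses the number of queries allowed in (12). For every valid codebook, its output satisfies $\pm\mathbb E\Phi\ge0.35$. By (12), the plus sign forces $\mathbb E\Phi(X_{\rm null})>0$, while the minus sign forces $\mathbb E\Phi(X_{\rm null})<0$. The law of $X_{\rm null}$ does not depend on the sign, so this is a contradiction. Since $n\asymp D$ and $L_n\le L$, part 1 follows.

**Step 4: Part 2.** Group the coordinates $i\ge2$ as in Step 1, and put all groups with $t_j\ge1$ in the lock. Let the payload be the constant $X_1=\pm\sqrt{\lambda_1}$, and set any remaining coordinates to zero.

At signal-to-noise ratio $t$, the null answer for this payload has mean squared error $t/(1+t)$. This is at most $a_1\le\delta^2/4$ when $\sigma'\ge\sigma$, and it is always at most $1$. The oracle of Step 2 is again $\delta$-accurate. Repeat Step 3 with $\Phi(x)$ equal to $x_1/\sqrt{\lambda_1}$ clipped to $[-1,1]$. ∎

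### C.3 Proof of Theorem 4

For white noise, $\mathcal E^2=\sigma^2D$. Form groups as in Step 1 above, and keep all those with $t_j\ge1$. There are $n$ of them, with $D/3\le n\le D$, and each satisfies $|f_j|\ge\sigma$.

Let $G$ be uniform on the random codebook. Return the exact answer on $\Omega_{\mathsf T}$ and the null answer elsewhere. Lemma 11 covers every matrix $\mathsf T$, so this oracle is $\delta$-accurate in the free model.

Suppose a sampler uses the number of queries allowed in (12). Let $Fv$ be the orthogonal projection of $X_{\rm null}$ onto the range of $F$. Then $|X_{\rm null}-Fx_l|\ge\sigma|v-x_l|$, and $v$ is independent of the codebook. Among balls of a given radius, the centred one has the largest Gaussian measure. Hence
$$\mathbb P\big(\min_l|v-x_l|^2\le n/4\big)\le2e^{n/100}\,\mathbb P(\chi_n^2\le n/4)\le2e^{-0.3n}.$$

By (12), there is a valid codebook for which the real output is at distance at least $\sigma\sqrt n/2$ from the support of the data with probability at least $0.9$. Its Wasserstein error is at least $0.45\,\sigma\sqrt n>\mathcal E/5$. ∎
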